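# Mixing of planar spatial autoregressions with discrete innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressions with Bernoulli innovations are the standard examples of nonmixing processes, in space as well as in time. This paper determines, up to a constant factor, how many sites must be observed to detect the failure of mixing in the plane. We consider stable linear autoregressions on a planar neighbor graph that fills the plane, with positive weights bounded away from zero. The innovations are independent and uniformly nondegenerate, with bounded first moments. No density is assumed. Two sets of sites at distance $r$ are then exponentially close to independent, in total variation, whenever they contain at most $cr$ sites together. For discrete innovations this order is exact: with $Cr$ sites, the $\alpha$- and $\beta$-mixing coefficients take their largest possible values. The lattice may be unevenly spaced, and the weights and innovation laws may vary across sites.

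*JEL classification:* C14, C21

*Keywords:* Spatial autoregression; Strong mixing; Absolute regularity; Discrete innovations; Near-epoch dependence

## 1. Introduction

Limit theory for spatial data often rests on mixing conditions, and a leading objection to them comes from time series. Andrews (1984) showed that an AR(1) process with Bernoulli innovations and a coefficient in $(0,1/2]$ is not strongly mixing, because one observation encodes the entire past. Jenish (2012) cites this example to motivate a theory of local linear regression for near-epoch dependent (NED) random fields. Her first Monte Carlo design uses its planar analogue,

$$u_{i,j}=\tfrac14(u_{i-1,j}+u_{i,j-1})+\varepsilon_{i,j},\qquad \varepsilon_{i,j}\ \text{i.i.d. Bernoulli}(1/2),\tag{1}$$

which is described there as nonmixing by reference to Andrews' argument.

However, the mixing coefficient $\alpha(k,l,r)$ of a random field depends on the sizes $k,l$ of two sets of sites as well as on their distance $r$. In Andrews' example, $k=l=1$ already reveals perfect dependence. How many sites does it take in the plane?

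The present paper shows that it takes a number proportional to $r$. For (1), there are constants $c,C>0$ such that, for all $k,l,r\ge1$,

$$\alpha(k,l,r)\le Ce^{-cr}\quad\text{if }k+l\le cr,\qquad\qquad \alpha(k,l,r)=\tfrac14\quad\text{if }k+l\ge Cr.\tag{2}$$

In particular, (1) is exponentially mixing for every fixed $k$ and $l$. We prove (2), and its counterpart for $\beta$-mixing, for a class of stable linear autoregressions with positive weights on planar neighbor graphs. The class includes the bilateral model of Whittle (1954) and contiguity models in the style of Cliff and Ord (1973) on irregular maps of the whole plane. The first half of (2) holds for all independent, uniformly nondegenerate innovations with bounded first moments. The second half holds when they are also discrete.

The classical sufficient conditions for mixing of linear processes require innovations with regular densities. See Gorodetskii (1977) and Withers (1981) for time series, and Doukhan and Guyon (1991) and Doukhan (1994) for random fields. For discrete innovations, Pan and Pan (2024) construct autoregressive fields on $\mathbb Z^2$ whose $\alpha(1,1,r)$ does not tend to zero. In those fields each site has a single predecessor, so the mechanism is one-dimensional. It is also known that sums over a two-dimensional index set can smooth discrete noise. Jessen and Wintner (1935) give an example, and Chulaevsky (2016) studies the regularity of such sums for explicitly given weights. We know of no earlier upper bound on the mixing coefficients of (1), even for $k=l=1$.

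The proof combines three ideas from other fields. The first is a planarity argument for discrete harmonic functions, which we adapt from Bou-Rabee, Cooperman and Ganguly (2023). Their work builds on Buhovsky et al. (2022) and Bou-Rabee, Cooperman and Dario (2023). A related sign count for multiples of the polynomial $1-x-y$ appears in D'Angelo et al. (2003) and Lebl and Peters (2011). Here the argument shows that every high frequency is damped by many innovations. Which innovations these are depends on the frequency. To obtain a total variation bound, we therefore partition the frequency space by a contour expansion in the manner of Peierls (1936). We then refine the partition with an $\epsilon$-net in the sense of Haussler and Welzl (1987). These two steps allow the number of observed sites to be of order $r$, with no logarithmic loss.

Section 2 introduces the model, and Section 3 establishes the threshold. Section 4 derives a central limit theorem. Section 5 returns to the designs of Jenish (2012) and shows that neither planarity nor positivity can be dropped. The proofs are in the Appendices.

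## 2. DGP and mixing coefficients

Equip $\mathbb R^2$ with the metric $\rho(i,j)=\max(|i_1-j_1|,|i_2-j_2|)$. The data-generating process (DGP) is

$$X_i=\sum_{j\in\Gamma}w_{ij}X_j+\varepsilon_i,\qquad i\in\Gamma,\tag{3}$$

where $\Gamma\subset\mathbb R^2$ is a set of sites. Fix constants $D\ge1$ and $a,w_*,\sigma_*\in(0,1)$.

**Assumption 1.** Distinct sites are at distance at least 1, and every point of the plane is within distance $D$ of a site.

If $w_{ij}\ne0$, we write $j\to i$ and call $i$ a *successor* of $j$. The neighbor graph $\mathcal G$ joins $i$ and $j$ if $j\to i$ or $i\to j$. A path is *directed* if each step leads to a successor.

**Assumption 2.**

(a) Each $w_{ij}$ is either zero or at least $w_*$. It is zero if $i=j$ or $\rho(i,j)>D$. Moreover, $\sum_jw_{ij}\le a$ for all $i$.

(b) Every finite subgraph of $\mathcal G$ is planar.

(c) For any polygonal curve from a site $i$ to a site $j$, there is a path in $\mathcal G$ from $i$ to $j$ whose sites are within distance $D$ of the curve. If both coordinates are nondecreasing along the curve, the path can be chosen directed.

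Part (c) says that the graph fills the plane. It excludes models that split into separate time series.

**Assumption 3.** The $\varepsilon_j$ are independent, $E|\varepsilon_j|\le1/\sigma_*$, and $P(|\varepsilon_j-\varepsilon_j'|\ge\sigma_*)\ge\sigma_*$, where $\varepsilon'_j$ is an independent copy of $\varepsilon_j$.

Any i.i.d., integrable, nonconstant innovations satisfy Assumption 3 for some $\sigma_*$.

**Example 1** (*Regular lattice*). On $\mathbb Z^2$, let each site depend on its western and southern neighbors, as in (1), or on all four nearest neighbors. Parts (b) and (c) of Assumption 2 hold with $D=1$. For (c), take integer parts of the coordinates along the curve, and split diagonal steps in two.

**Example 2** (*Irregular lattice*). Tile the plane with convex polygons of diameter at most $D/2$. Place one site inside each, with distinct sites at distance at least 1. Let $w_{ij}>0$ exactly when the polygons of $i$ and $j$ share a boundary segment. Then $\mathcal G$ is planar. Part (c) holds because the polygons that meet a curve form a connected subgraph, and every path is directed.

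Throughout, $c$ and $C$ denote positive constants that depend only on $D,a,w_*,\sigma_*$. Their values may change between occurrences. Let $W=(w_{ij})$, $G=\sum_{n\ge0}W^n$ and $h_j=\sum_iG_{ij}$.

**Proposition 1.** *Under Assumptions 1–3, $X=G\varepsilon$ is the unique solution of (3) with bounded first moments. Moreover, for $x\ge0$,*

$$\sum_{j:\rho(i,j)\ge x}G_{ij}\le\frac{a^{x/D}}{1-a},\qquad\qquad 1\le h_j\le\bar h:=\sum_{n\ge0}(2nD+1)^2a^n.\tag{4}$$

By (4), $X$ is $L_1$-NED on $\varepsilon$ with geometric coefficients. We are interested in the mixing coefficients of $X$ itself. Write $X_K=(X_i)_{i\in K}$, and let $\|\cdot\|$ be the total variation norm of a measure.

**Definition 1.** For disjoint finite sets $K,L\subset\Gamma$, let

$$\alpha(K,L)=\sup_{A\in\sigma(X_K),\,B\in\sigma(X_L)}|P(AB)-P(A)P(B)|,\qquad \beta(K,L)=\tfrac12\big\|P_{(X_K,X_L)}-P_{X_K}\otimes P_{X_L}\big\|.$$

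The coefficients $\alpha(k,l,r)$ and $\beta(k,l,r)$ are the suprema over $|K|\le k$, $|L|\le l$ and $\rho(K,L)\ge r$.

One always has $\alpha\le1/4$ and $2\alpha\le\beta\le1$.

## 3. The mixing threshold

Fix a nonempty set $S$ of $m$ sites, and let $\phi_j$ be the characteristic function of $\varepsilon_j$. For $t\in\mathbb R^S$, the characteristic function of $X_S$ is

$$\Phi_S(t)=Ee^{\mathbf i\,t\cdot X_S}=\prod_{j\in\Gamma}\phi_j(u_t(j)),\qquad u_t(j)=\sum_{i\in S}t_iG_{ij}.$$

With discrete innovations, $|\phi_j|$ can be close to 1 at large arguments. We therefore rely only on factors whose argument is of moderate size. Put

$$\Theta=\sigma_*^2/4,\qquad \theta=w_*\Theta/(2\bar h^2),$$

and call a site $j$ *critical* for $t$ if $\theta\le|u_t(j)|\le\Theta$.

The main result rests on three lemmata, all stated under Assumptions 1–3. The first locates critical sites. Let

$$v_t(j)=u_t(j)/h_j,\qquad B_t=\{j:|v_t(j)|>\theta\}.$$

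The set $B_t$ is finite by (4). A site is *quiet* if neither it nor any of its successors lies in $B_t$. If $O$ is a connected component of the quiet sites in $\mathcal G$, an *exit* of $O$ is a site that is not quiet and is a successor of a site of $O$.

**Lemma 1.** *For every $t$ and every such component $O$, all but at most $3m$ exits of $O$ have a critical successor.*

The next lemma converts a count of critical sites into a total variation bound. If $f(t)=\int e^{\mathbf i\,t\cdot x}\mu(dx)$ for a finite complex measure $\mu$, we write $\|f\|=\|\mu\|$.

**Lemma 2.** *Let $n\ge m$ and $N\ge1$ be integers, and let $J$ be a set of at most $n$ sites. Let $\psi$ be a function on $\mathbb R^S$ with $\|\psi\|<\infty$. Suppose that $J$ contains at least $N$ critical sites for every $t$ with $\psi(t)\ne0$. Then*

$$\|\psi\Phi_S\|\le\|\psi\|\exp\Big(C\frac nN\sqrt{mn}-cN\Big).$$

The last lemma shows that frequencies which put substantial weight on a distant innovation can be discarded.

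**Lemma 3.** *There are constants $c_0,C_0$ such that, if $s\ge C_0m$, then $\Phi_S=\Phi_S^0+\Phi_S^1$, where*

(a) *$\|\Phi_S^1\|\le2e^{-c_0s}$;*

(b) *$\Phi_S^0(t)=0$ unless $|u_t(j)|\le1$ for every $j$ with $\rho(j,S)\ge s$.*

We can now state the main results.

**Theorem 1.** *Under Assumptions 1–3, there are constants $c,C$ such that*

$$\beta(k,l,r)\le Ce^{-cr}\qquad\text{whenever }k+l\le cr.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and each $\varepsilon_j$ takes at most countably many values. There is a constant $C$ such that, for $k,l,r\ge1$,*

$$\alpha(k,l,r)=\tfrac14\quad\text{and}\quad\beta(k,l,r)=1\qquad\text{whenever }k+l\ge Cr.$$

Theorem 1 places no restriction on the shapes of the two sets. One may surround the other, and either may consist of many scattered clusters. Nor need $X_K$ have a density. If $K$ contains a site and all its neighbors, one linear combination of $X_K$ equals an innovation.

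Theorem 2 uses a single site and a ring of radius $r$ around it. The two theorems together say that no arrangement of sites improves on this ring by more than a constant factor. We do not determine the best constant, and our method does not cover nonlinear models or dimensions above two.

Jenish (2012), like much of the literature, works with bounds of the form $\alpha(k,l,r)\le(k+l)^\nu\widehat\alpha(r)$. The best such bound can now be identified. Let $\widehat\alpha_\nu(r)=\sup_{k,l\ge1}(k+l)^{-\nu}\alpha(k,l,r)$.

**Corollary 1.** *Under Assumptions 1–3, $\widehat\alpha_\nu(r)=O(r^{-\nu})$ for every $\nu\ge0$. Under the assumptions of Theorem 2, $r^{-\nu}$ is the exact order.*

## 4. Asymptotic normality

Mixing passes to measurable transformations with no loss, whereas the transfer of NED rates requires some regularity of the transformation. Theorem 2 rules out the central limit theorems of Bolthausen (1982) and Jenish and Prucha (2009), which need $\alpha(1,\infty,r)\to0$. Theorem 1 nevertheless controls all cumulants, and this is enough.

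**Theorem 3.** *Let $X$ be a vector of finitely many independent fields on $\Gamma$, each satisfying Assumptions 1–3. Let $\Gamma_n\subset\Gamma$ be finite, with $\widehat{\mathbf n}=|\Gamma_n|\to\infty$. For a fixed $R$, let $\xi_{in}$ be any real measurable function of $(X_j:\rho(i,j)\le R)$. Suppose that*

(a) *$\sup_{n,i\in\Gamma_n}E|\xi_{in}|^q<\infty$ for every $q\ge1$;*

(b) *$\sigma_n^2=\mathrm{Var}\big(\sum_{i\in\Gamma_n}\xi_{in}\big)\ge\widehat{\mathbf n}^{\,\epsilon}$ for some $\epsilon>0$ and all large $n$.*

*Then $\sigma_n^{-1}\sum_{i\in\Gamma_n}(\xi_{in}-E\xi_{in})\Longrightarrow N(0,1)$.*

This conclusion does not follow from geometric NED alone. Andrews' process is geometrically NED, but each of its values at times $1,\dots,n$ determines $\varepsilon_0$. One may thus take $\xi_{in}=\varepsilon_0$, and the standardized sum has a two-point law.

## 5. The Monte Carlo designs revisited

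In Model 1 of Jenish (2012), $Y_{i,j}=g(X_{i,j})+u_{i,j}$. The error follows (1), and the regressor is an independent Gaussian autoregression on the four nearest neighbors with weights $1/8$. Both fields fall under Example 1. At each site, $(Y,X)$ and $(u,X)$ determine each other. Since $\beta$ is subadditive over independent components, the field $(Y,X)$ satisfies (2).

By Corollary 1, this field satisfies $\alpha(k,l,r)\le(k+l)^\nu\widehat\alpha(r)$ with $\widehat\alpha(r)\to0$ for every $\nu>0$. It is nonmixing in the sense that $\alpha(1,\infty,r)=1/4$. It also misses the rate that Assumption 2(c) of that paper imposes on an input process, which requires decay faster than $r^{-2\nu}$. Theorem 3 applies to its kernel-weighted sums for any bounded measurable kernel, provided the variance condition (b) holds.

Model 2 of that paper uses a moving average with weights $2^{-|k|-|l|}$ on a thinned lattice. On the full lattice, this filter behaves quite differently from (1). So do some autoregressions just outside Assumption 2. Let $\mathcal L_1,\mathcal L_2$ be the lag operators in the two coordinates.

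**Proposition 2.** *Let $\varepsilon$ be i.i.d. Bernoulli$(1/2)$ on $\mathbb Z^2$. The following hold for all $r\ge1$.*

(a) *The bounded solution of $(1-\frac14\mathcal L_1)(1-\frac14\mathcal L_2)X=\varepsilon$ has $\alpha(2,2,r)=1/4$.*

(b) *The bounded solution of $(1+\frac18\mathcal L_1)(1-\frac14\mathcal L_1-\frac14\mathcal L_2)X=\varepsilon$ has $\alpha(3,3,r)=1/4$.*

(c) *The field $X_{i,j}=\sum_{(k,l)\in\mathbb Z^2}2^{-|k|-|l|}\varepsilon_{i-k,j-l}$ has $\alpha(6,6,r)=1/4$.*

In (a), the neighbor graph is the planar triangular lattice, and the weights are $\frac14,\frac14,-\frac1{16}$. Only positivity fails. In (b), the weights are $\frac18,\frac14,\frac1{32},\frac1{32}$, and only planarity fails.

## Appendix A. Proofs for Section 2

**Proof of Proposition 1.** Open unit squares centered at the sites are disjoint. Hence a square of side $x$ contains at most $(x+1)^2$ sites, and every site has at most $(2D+1)^2$ neighbors. We use these facts freely below.

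The row sums of $W^n$ are at most $a^n$, and $(W^n)_{ij}=0$ if $\rho(i,j)>nD$. This gives (4). The series $G\varepsilon$ therefore converges in $L_1$ and almost surely, and it solves (3). The difference $Z$ of two solutions with bounded first moments satisfies $\sup_iE|Z_i|\le a\sup_iE|Z_i|$, so it vanishes. □

## Appendix B. Technical lemmata

Let $\lambda=1-1/\bar h\in(0,1)$.

**Lemma B.1.** *For $j\notin S$,*

$$v_t(j)=\sum_{k:\,j\to k}\pi_{jk}v_t(k),\qquad\text{where }\pi_{jk}\ge w_*/\bar h\text{ and }\sum_{k:\,j\to k}\pi_{jk}\le\lambda.\tag{B.1}$$

*From any site with $v_t\ne0$ there is a directed path to $S$ along which $v_t$ keeps its sign and $|v_t|$ is multiplied by at least $1/\lambda$ at each step.*

We call this an *ascending path*.

**Proof.** The identity $G=I+GW$ gives $h_j=1+\sum_kh_kw_{kj}$ and, for $j\notin S$, $u_t(j)=\sum_ku_t(k)w_{kj}$. Thus (B.1) holds with $\pi_{jk}=w_{kj}h_k/h_j$, whose sum over $k$ is $1-1/h_j$. If $j\notin S$ and $v_t(j)>0$, some successor $k$ therefore has $v_t(k)\ge v_t(j)/\lambda$. The negative case is symmetric. Since $v_t$ is bounded, repeating this step leads to $S$. □

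The norm $\|f\|$ of Section 3 is complete and submultiplicative, and it dominates the supremum norm. It does not increase under composition with an affine map, and it satisfies $\|Ef\|\le E\|f\|$ for random $f$. Characteristic functions have norm 1. Fix a smooth, compactly supported function $\chi$ on $\mathbb R$ that equals 1 on $[-1,1]$.

**Lemma B.2.**

(a) *For each integer $n\ge1$ there is $\chi_n:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $[-2n-1,2n+1]$, and satisfies $\|\chi_n\|^n\le2$.*

(b) *For $\delta>0$ and $y\in\mathbb R$, the function $x\mapsto(e^{\mathbf iyx}-1)\chi(x/\delta)$ has norm at most $C\delta|y|$.*

**Proof.** (a) Take $\chi_n=(2n)^{-1}\mathbf 1_{[-n,n]}*\mathbf 1_{[-n-1,n+1]}$. By Plancherel's theorem and the Cauchy–Schwarz inequality, the norm of a convolution is at most the product of the $L_2$ norms. Hence $\|\chi_n\|\le(1+1/n)^{1/2}$.

(b) Let $\chi$ be the transform of the Schwartz function $\check\chi$. After rescaling by $\delta$, the function in question is the transform of $\check\chi(\cdot-\delta y)-\check\chi$. The $L_1$ norm of this difference is at most $\delta|y|\int|\check\chi'|$. □

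The next lemma uses the localization device of Wiener (1932).

**Lemma B.3.** *There are constants $\kappa\in(0,1)$ and $\delta>0$ with the following property. For each $j$ and each $x$ with $\theta\le|x|\le\Theta$, one can write $\phi_j=\phi^0_{j,x}+\phi^1_{j,x}$, where $\|\phi^0_{j,x}\|\le1-\kappa$, $\|\phi^1_{j,x}\|\le2$, and $\phi^1_{j,x}$ vanishes on $[x-\delta,x+\delta]$.*

**Proof.** By Assumption 3 and Markov's inequality, $\sigma_*\le|\varepsilon_j-\varepsilon'_j|\le1/\Theta$ with probability at least $\sigma_*/2$. Since $1-\cos y\ge y^2/3$ on $[-1,1]$,

$$1-|\phi_j(x)|^2=E\big[1-\cos x(\varepsilon_j-\varepsilon_j')\big]\ge\sigma_*^3\theta^2/6.$$

Thus $|\phi_j(x)|\le1-2\kappa$ with $\kappa=\sigma_*^3\theta^2/24$. Define

$$\phi^0_{j,x}(y)=\phi_j(x)+\big(\phi_j(y)-\phi_j(x)\big)\chi\big((y-x)/\delta\big).$$

We have $\phi_j(y)-\phi_j(x)=E\,e^{\mathbf ix\varepsilon_j}(e^{\mathbf i(y-x)\varepsilon_j}-1)$. Lemma B.2(b) then gives $\|\phi^0_{j,x}\|\le1-2\kappa+C\delta/\sigma_*$, which is at most $1-\kappa$ for small $\delta$. The remainder $\phi^1_{j,x}=\phi_j-\phi^0_{j,x}$ has the stated properties. □

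## Appendix C. Proofs for Section 3

### C.1. Proof of Lemma 1

Let $B^+=\{v_t>\theta\}$ and $B^-=\{v_t<-\theta\}$. By Lemma B.1, every connected component of either set contains a site of $S$. Together they have at most $m$ components.

Let $k\notin S$ be an exit with no critical successor. As a successor of a quiet site, $k$ satisfies $|v_t(k)|\le\theta$. Since $k$ is not quiet, it has a successor $i\in B_t$, say $i\in B^+$. Now $u_t(i)>\theta$ and $i$ is not critical, so $u_t(i)>\Theta$ and $v_t(i)>\Theta/\bar h$. If $k$ had no successor in $B^-$, (B.1) would give

$$v_t(k)>w_*\Theta/\bar h^2-\theta=\theta,$$

a contradiction. Hence $k$ has neighbors in each of $B^+$, $B^-$ and $O$, and belongs to none of them.

Let $n$ be the number of such exits. It is finite because $B_t$ is finite. Suppose $n\ge1$, and choose a finite connected subset of $O$ adjacent to all of them. Contract this subset, and each component of $B^+$ and of $B^-$, to a single vertex. Keep only the contracted vertices, the $n$ exits, and one edge for each adjacency between an exit and a contracted vertex.

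The result is a simple bipartite planar graph with at most $n+m+1$ vertices and at least $3n$ edges. Euler's formula gives $3n\le2(n+m+1)-4$, so $n\le2m-2$. At most $m$ further exits lie in $S$. □

### C.2. Proof of Lemma 2

We may assume $\psi\not\equiv0$, so that $N\le|J|\le n$. Take $\kappa,\delta$ from Lemma B.3, and define $\eta\in(0,1)$ by $\eta\log(4/\kappa)=\kappa/4$.

*Step 1. A small set of test sites.* For $t,t'\in\mathbb R^S$, let

$$R(t,t')=\{j\in J:\ |u_t(j)|\le\Theta,\ \ |u_t(j)-u_{t'}(j)|>\delta\}.$$

This set is determined by which of at most $4n$ affine functions on $\mathbb R^{2m}$ are positive. After a small constant is subtracted from each function, every pattern that occurs is realized on an open cell of a hyperplane arrangement. The number of distinct sets $R(t,t')$ is therefore at most

$$\sum_{k\le2m}\binom{4n}{k}\le(2en/m)^{2m}\le e^{4\sqrt{mn}}.$$

Draw $k$ sites independently and uniformly from $J$. They miss a given subset with more than $\eta N$ elements with probability at most $e^{-k\eta N/n}$. By the union bound, there is $J_0\subset J$ with $|J_0|\le5n\sqrt{mn}/(\eta N)$ such that

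$$R(t,t')\cap J_0=\emptyset\quad\Longrightarrow\quad|R(t,t')|\le\eta N.\tag{C.1}$$

*Step 2. A partition of unity.* Choose smooth functions $\omega_1,\dots,\omega_Q$ on $\mathbb R$, each supported in an interval of length $\delta$, whose sum is 1 on $[-\Theta,\Theta]$. Put $\omega_0=1-\sum_{q\ge1}\omega_q$. For $\mathbf q\in\{0,\dots,Q\}^{J_0}$, let

$$\Omega_{\mathbf q}(t)=\prod_{j\in J_0}\omega_{q_j}(u_t(j)).$$

Then $\sum_{\mathbf q}\Omega_{\mathbf q}=1$ and $\sum_{\mathbf q}\|\Omega_{\mathbf q}\|\le e^{C|J_0|}$.

Suppose that $\Omega_{\mathbf q}$ is nonzero at both $t$ and $t'$. If $j\in J_0$ and $|u_t(j)|\le\Theta$, then $q_j\ne0$, so $|u_t(j)-u_{t'}(j)|\le\delta$. Thus $R(t,t')$ misses $J_0$, and (C.1) applies.

*Step 3. The bound on one piece.* Fix $\mathbf q$ and a point $t$ with $\psi(t)\Omega_{\mathbf q}(t)\ne0$. Let $J_1\subset J$ consist of $N$ sites critical for $t$. In $\Phi_S(t')$, split each factor with $j\in J_1$ according to Lemma B.3 at $x=u_t(j)$, and expand the product.

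Consider the term that uses $\phi^1$ on $I\subset J_1$ and $\phi^0$ on $J_1\setminus I$. It vanishes at $t'$ unless $I\subset R(t,t')$. If $|I|>\eta N$, its product with $\Omega_{\mathbf q}$ is therefore identically zero. The factors with $j\notin J_1$ multiply to a characteristic function. Hence

$$\frac{\|\psi\Omega_{\mathbf q}\Phi_S\|}{\|\psi\|\,\|\Omega_{\mathbf q}\|}\le\sum_{k\le\eta N}\binom Nk2^k(1-\kappa)^{N-k}\le(4/\kappa)^{\eta N}(1-\kappa/2)^N\le e^{-\kappa N/4}.$$

Summing over $\mathbf q$ proves the lemma. □

### C.3. Proof of Lemma 3

Let $b\ge5D$ be an integer and put $n_b=(14b+1)^2$. We take $b$ large enough that

$$\lambda^{\lfloor b/(2D)\rfloor}(2n_b+1)\le1.\tag{C.2}$$

Its value is fixed in Step 6. The constants in Steps 1–5 do not depend on $b$.

*Step 1. A coarse grid.* We use an auxiliary copy of $\mathbb Z^2$, whose elements we call *nodes*. Two nodes are adjacent if they differ by $\pm e_1$ or $\pm e_2$. For a node $z$, put $x_z=4b(2z_1+z_2,\ z_1+2z_2)$ and define three nested squares:

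$$U_z=x_z+[0,12b]^2,\qquad T_z=x_z+[-b,13b]^2,\qquad V_z=x_z+[-2b,24b]^2.$$

The squares $U_z$ cover the plane, and those of adjacent nodes intersect. The grid is sheared so that

$$T_{z+e_1}\cup T_{z+e_2}\subset x_z+[3b,21b]^2.\tag{C.3}$$

Call $z$ and $z'$ *close* if $V_z\cap V_{z'}\ne\emptyset$. Close nodes are at grid distance at most $C$, and each point lies in at most $C$ squares $V_z$. Call $z$ *marked* if $V_z$ meets $S$. There are at most $Cm$ marked nodes. If $z$ is unmarked, $T_z$ is at distance more than $b$ from $S$.

Put $g_z=0$ for marked $z$, and otherwise

$$g_z(t)=\prod_{j\in T_z\cap\Gamma}\chi_{n_b}\big(v_t(j)/\theta\big).$$

Then $0\le g_z\le1$ and $\|g_z\|\le2$. Moreover:

(i) If $g_z(t)\ne0$, every site within distance $D$ of $U_z$ is quiet.

(ii) If $z$ is unmarked and $g_z(t)\ne1$, then $T_z$ meets $B_t$.

Statement (ii) is immediate. For (i), note that $z$ is unmarked and $|v_t|\le(2n_b+1)\theta$ on $T_z$. An ascending path that starts within distance $2D\le b/2$ of $U_z$ remains in $T_z$, without reaching $S$, for $\lfloor b/(2D)\rfloor$ steps. By (C.2), its first site has $|v_t|\le\theta$.

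*Step 2. A partition of unity indexed by regions.* A *region* is a finite set $F$ of nodes that contains all marked nodes and has connected complement. Let $\partial F$ be the set of nodes of $F$ adjacent to the complement. Let $p(F)$ be the number of grid edges between $F$ and its complement. Define

$$\psi_F=\prod_{z\notin F}g_z\prod_{z\in\partial F}(1-g_z).$$

For fixed $t$, color the nodes independently, with $z$ white with probability $g_z(t)$. By (ii), this probability is 1 outside a finite set. The complement of the unique infinite white cluster is a region, and it equals $F$ with probability $\psi_F(t)$. Hence

$$\sum_F\psi_F(t)=1\qquad\text{for all }t.\tag{C.4}$$

*Step 3. The norm of $\psi_F$.* Let $g_F$ be the product of $g_z$ over the nodes $z\notin F$ that are close to a node of $F$. Each such node is within bounded distance of a boundary edge, so there are at most $Cp(F)$ of them. With $U_F=\bigcup_{z\in F}U_z$, we claim that

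$$g_F(t)\ne0\quad\Longrightarrow\quad B_t\subset U_F.\tag{C.5}$$

Since $F$ contains the marked nodes, $S\subset U_F$. An ascending path from a site of $B_t\setminus U_F$ would therefore contain a site $j\in B_t\setminus U_F$ within distance $D$ of $U_F$. This site lies in $U_z$ for some $z\notin F$ close to a node of $F$. By (i), $j$ is quiet, which contradicts $j\in B_t$.

By (C.5) and (ii), whenever $g_F(t)\ne0$, all remaining factors $g_z(t)$ with $z\notin F$ equal 1. Thus $\psi_F=g_F\prod_{z\in\partial F}(1-g_z)$, and

$$\|\psi_F\|\le e^{Cp(F)}.\tag{C.6}$$

*Step 4. The number and extent of the regions.* Suppose $\psi_F(t)\ne0$ for some $t$, and write $p=p(F)$. Let $F_1,F_2,\dots$ be the connected components of $F$. We record three facts.

First, each $F_i$ has connected complement, so the edges leaving it are dual to a simple closed curve. Hence $\partial F_i$ is connected if diagonal steps are allowed.

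Second, if two components $F_i$ and $F_{i'}$ contain a pair of close nodes, then $\partial F_i$ and $\partial F_{i'}$ are within grid distance $C$. Indeed, a shortest path between the two nodes meets both boundaries.

Third, every $z\in\partial F$ is joined to a marked node by a sequence of successively close nodes of $F$. If $z$ is unmarked, then $T_z$ meets $B_t$ by (ii). An ascending path from there to $S$ stays in $U_F$ by (C.5), and it provides the sequence.

In each component $F_i$ that contains a marked node, join one such node to $\partial F_i$ by a horizontal run of nodes of $F_i$. The run has at most $p(F_i)$ nodes, because every column that meets $F_i$ contains a boundary edge. Let $Y$ be the union of these runs, $\partial F$ and the marked nodes. Then $|Y|\le2p+Cm$. By the three facts, every node of $Y$ is joined to a marked node by a chain in $Y$ whose steps have length at most $C$.

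Such a set $Y$ can be recovered by exploring outward from the marked nodes, asking at most $C$ yes-or-no questions for each node found. There are thus at most $e^{C(p+m)}$ possible sets $Y$. The set $\partial F$ is a subset of $Y$. It determines $F$, whose complement is the infinite component of $\mathbb Z^2\setminus\partial F$. Consequently,

$$\#\{F:\ p(F)=p,\ \psi_F\not\equiv0\}\le e^{C(p+m)}.\tag{C.7}$$

Every node of $F$ is within grid distance $p$ of $\partial F$, and hence within $C(p+m)$ of a marked node. With (C.5), this gives

$$\psi_F(t)\ne0\quad\Longrightarrow\quad\rho(j,S)\le Cb\,(p(F)+m)\ \text{ for all }j\in B_t.\tag{C.8}$$

*Step 5. Critical sites near the boundary.* Again let $\psi_F(t)\ne0$ and $p=p(F)$. Any two sites in $\bigcup_{z\notin F}U_z$ are joined by a polygonal curve inside this set. By Assumption 2(c) and (i), all these sites lie in one component $O$ of the quiet sites.

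Along each row and column of the grid, steps into and out of $F$ alternate. Exactly $p/2$ boundary edges therefore have the form $(z,z')$ with $z\notin F$, $z'\in F$ and $z'-z\in\{e_1,e_2\}$. For all but $Cm$ of them, $z'$ is unmarked. Fix one such edge.

By (ii), $T_{z'}$ contains a site of $B_t$. Follow an ascending path from that site until it has moved a distance of at least $b$. This is possible because $\rho(T_{z'},S)>b$. By (C.3), this part of the path lies in $B_t\cap(x_z+[b,22b+D]^2)$. One coordinate varies by at least $b$ along it. Suppose it is the first, the other case being symmetric.

Let $k=\lfloor b/(5D)\rfloor$. Since steps have length at most $D$, the path contains sites $j_1,\dots,j_k$ whose first coordinates differ pairwise by more than $2D$. For $l\le k$, choose a site $i_l$ within distance $D$ of $x_z+(D,\ 5D(l-1)+D)$. These sites lie in $x_z+[0,b]^2$, and hence in $O$. Their second coordinates differ pairwise by more than $2D$.

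Join $i_l$ to $j_l$ by the curve that runs east and then north. By Assumption 2(c), a directed path follows this curve within distance $D$. It starts in $O$ and ends in $B_t$, so its first site that is not quiet is an exit of $O$. A site is within distance $D$ of at most one of the $k$ horizontal legs and at most one of the $k$ vertical legs. We obtain at least $k/2\ge cb$ distinct exits. They and their successors lie in $V_z$.

Let $J_F$ be the set of sites in the squares $V_z$ with $z\notin F$ adjacent to $F$. This set does not depend on $t$, and $|J_F|\le(27b)^2p$. Each node $z$ is used by at most two of the edges above, and the squares have bounded overlap. So at least $cb(p/2-Cm)$ distinct exits have all their successors in $J_F$.

By Lemma 1, all but $3m$ of these exits have a critical successor. A site is a successor of at most $(2D+1)^2$ sites. Hence there is a constant $A_0\ge1$ such that

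$$p(F)\ge A_0m,\ \ \psi_F(t)\ne0\quad\Longrightarrow\quad J_F\text{ contains at least }cb\,p(F)\text{ critical sites}.\tag{C.9}$$

*Step 6. Summation.* For $p\ge A_0m$, (C.9) allows us to apply Lemma 2 with $n=(27b)^2p$ and $N=\lceil cbp\rceil$. Together with (C.6) and (C.7), it gives

$$\sum_{F:\,p(F)=p}\|\psi_F\Phi_S\|\le\exp\big(Cp+Cb^2\sqrt{mp}-cbp\big).$$

Fix $b$ satisfying (C.2) and $cb\ge C+2$. Then fix $A\ge A_0$ with $Cb^2\le\sqrt A$. For $p\ge Am$, the right side is at most $e^{-p}$.

Given a real number $p_0\ge Am$, put $\Phi_S^1=\sum_{p(F)\ge p_0}\psi_F\Phi_S$ and $\Phi_S^0=\Phi_S-\Phi_S^1$. Then $\|\Phi_S^1\|\le2e^{-p_0}$. If $\Phi_S^0(t)\ne0$, (C.4) shows that $\psi_F(t)\ne0$ for some $F$ with $p(F)<p_0$. By (C.8), every site of $B_t$ is then at distance less than $C'p_0$ from $S$, for a constant $C'$. Outside $B_t$ we have $|u_t|\le\bar h\theta\le1$. Taking $p_0=s/C'$ proves the lemma with $c_0=1/C'$ and $C_0=AC'$. □

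### C.4. Proof of Theorem 1

Let $K,L$ be nonempty with $\rho(K,L)\ge r$. Put $S=K\cup L$, $m=|S|$ and $s=r/8$. If $m\le cr$ with $c$ small, then $s\ge C_0m$ and $s\ge D$. Write

$$\Delta(t)=\Phi_S(t)-\Phi_K(t_K)\Phi_L(t_L),$$

so that $2\beta(K,L)=\|\Delta\|$.

*Step 1. High frequencies.* Apply Lemma 3 to $S$, $K$ and $L$, and put $\Delta^0=\Phi_S^0-\Phi_K^0\Phi_L^0$. Then $\|\Delta-\Delta^0\|\le Ce^{-c_0s}$. Since $u_t=u_{t_K}+u_{t_L}$, we have $\Delta^0(t)=0$ unless $|u_t(j)|\le2$ for every $j$ with $\rho(j,S)\ge s$.

Let $H=\{j:s\le\rho(j,S)\le3s\}$ and $n=\lceil m(6s+1)^2\rceil$, so that $|H|\le n\le Cr^3$. Define

$$\Xi(t)=\prod_{j\in H}\chi_n(u_t(j)/2).$$

Then $\|\Xi\|\le2$ and $(1-\Xi)\Delta^0=0$. Hence

$$\|(1-\Xi)\Delta\|\le Ce^{-c_0s}.\tag{C.10}$$

*Step 2. A coupling.* Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $\Lambda=\{j:\rho(j,K)<r/2\}$. Let $X'$ solve (3) with innovations $\varepsilon$ on $\Lambda$ and $\varepsilon'$ elsewhere. Let $X''$ solve it with $\varepsilon'$ on $\Lambda$ and $\varepsilon$ elsewhere. These two fields are independent of each other, and each has the law of $X$. So $X^*=(X'_K,X''_L)$ has characteristic function $\Phi_K\Phi_L$. Define

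$$f(i)=\begin{cases}X_i-X'_i,&\rho(i,K)\le2s,\\ X_i-X_i'',&\rho(i,L)\le2s,\\0,&\text{otherwise}.\end{cases}$$

In each of the first two cases, the two fields use the same innovations at all sites at distance less than $r/4$ from $i$. By (4), $E|f(i)|\le Ca^{r/(4D)}$.

The function $\tilde f=(I-W)f$ is supported in $H$. Indeed, at a site with $\rho(i,S)<s$, the two fields being compared satisfy the same equation (3). At a site with $\rho(i,S)>3s$, $f$ vanishes at $i$ and its neighbors.

Since $f$ has finite support, $f=G\tilde f$. Therefore

$$t\cdot(X_S-X^*)=\sum_{j\in H}u_t(j)\tilde f(j).$$

Whenever $\Xi(t)\ne0$, the absolute value of this sum is at most

$$Z:=2(2n+1)\sum_j|\tilde f(j)|,\qquad\text{and}\qquad EZ\le Cr^6a^{r/(4D)}.$$

*Step 3. Low frequencies.* Fix the innovations and write $d=X_S-X^*$. If $Z=0$, the function $\Xi(t)(e^{\mathbf i\,t\cdot d}-1)$ vanishes. If $Z>0$, it is unchanged on multiplication by $\chi(t\cdot d/Z)$. By Lemma B.2(b), its norm is at most $CZ$ in both cases. Since

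$$\Xi(t)\Delta(t)=E\big[e^{\mathbf i\,t\cdot X^*}\,\Xi(t)(e^{\mathbf i\,t\cdot d}-1)\big],$$

we obtain $\|\Xi\Delta\|\le Cr^6a^{r/(4D)}$. Adding (C.10) completes the proof. □

### C.5. Proof of Theorem 2

Fix a site $o$. By Assumptions 1 and 2(c), there are sites $j$ arbitrarily far to the southwest of $o$ with $G_{oj}>0$. Apply Lemma 3 with $S=\{o\}$. For each $s\ge C_0$, $\Phi^0_S(t)$ vanishes for large $|t|$, so $\limsup_{|t|\to\infty}|\Phi_S(t)|\le2e^{-c_0s}$. Thus

$$Ee^{\mathbf itX_o}\to0\qquad\text{as }|t|\to\infty.\tag{C.11}$$

Let $\Lambda=\{j:\rho(o,j)<r\}$ and $L=\{j:r\le\rho(o,j)\le r+D\}$. Comparing areas gives $|L|\le Cr$. The equations (3) for $i\in\Lambda$ involve only sites of $\Lambda\cup L$. Since $a<1$, they can be solved for $X_\Lambda$. This gives $X_o=\zeta+Y$, where $\zeta$ is a linear combination of $(\varepsilon_j)_{j\in\Lambda}$ and $Y$ is a linear combination of $X_L$.

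The variable $\zeta$ takes at most countably many values. By Dirichlet's simultaneous approximation theorem, there are $t_n\to\infty$ with $e^{\mathbf it_n\zeta}\to1$ almost surely. By (C.11), $e^{\mathbf it_nX_o}$ converges in law to a uniform variable $\upsilon$ on the unit circle. Hence

$$(e^{\mathbf it_nX_o},\,e^{\mathbf it_nY})\Longrightarrow(\upsilon,\upsilon).$$

The events that these two variables lie in the upper half of the circle show that $\alpha(\{o\},L)=1/4$.

Next, divide the circle into $q$ equal arcs. The probability that both variables fall in the same arc tends to 1 under the joint law and to $1/q$ under the product law. Since $q$ is arbitrary, $\beta(\{o\},L)=1$. If $k+l\ge2Cr$, then $\max(k,l)\ge|L|$, and the theorem follows by symmetry. □

### C.6. Proof of Corollary 1

If $k+l\le cr$, use Theorem 1. Otherwise, $(k+l)^{-\nu}\alpha(k,l,r)\le(cr)^{-\nu}$. For the lower bound, take $k=1$ and $l=\lceil Cr\rceil$ in Theorem 2. □

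## Appendix D. Proofs for Sections 4 and 5

**Proof of Theorem 3.** The total variation distance between two product measures is at most the sum of the distances between their factors. Theorem 1 therefore holds for the vector field $X$. In this proof, $c_q$ and $C_q$ may depend on $q$, $R$, the number of fields and the bounds in (a), but not on $n$.

Consider sites $i_1,\dots,i_q\in\Gamma_n$ forming a set of diameter $d>0$. They split into two nonempty groups at distance at least $d/q$. Replace the variables $\xi_{in}$ of one group by an independent copy of that group. This makes their joint cumulant vanish.

By Theorem 1, the replacement changes the joint law by at most $C_qe^{-c_qd}$ in total variation. By the Cauchy–Schwarz inequality and (a), each mixed moment entering the cumulant changes by a bound of the same form. Hence

$$|\mathrm{cum}(\xi_{i_1n},\dots,\xi_{i_qn})|\le C_qe^{-c_qd},$$

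and this also holds for $d=0$. Given $i_1$, at most $(2d+1)^{2q}$ tuples have diameter at most $d$. The $q$th cumulant of $\sum_i\xi_{in}$ is thus at most $C_q\widehat{\mathbf n}$ in absolute value. By (b), the $q$th cumulant of the standardized sum tends to zero for every $q>2/\epsilon$.

Theorem 1 of Janson (1988) states that variables with mean 0 and variance 1 converge in law to $N(0,1)$ if, for some $q_0\ge3$, their cumulants of each order $q\ge q_0$ tend to zero. This gives the result. □

**Proof of Proposition 2.** For (a), put $Z=(1-\frac14\mathcal L_2)X$ and $\gamma=\frac14$. For (b), put $Z=(1-\frac14\mathcal L_1-\frac14\mathcal L_2)X$ and $\gamma=-\frac18$. In both cases

$$Z_{n,0}=\sum_{k\ge0}\gamma^k\varepsilon_{n-k,0}.$$

Since $|\gamma|<1/2$, this sum determines all its binary coefficients. For every $n\ge0$, the event $\{\varepsilon_{0,0}=1\}$ is thus determined by two values of $X$ within distance 1 of $(n,0)$ in case (a), and by three in case (b). This event has probability $1/2$. Comparing $n=0$ with a large $n$ proves both claims.

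For (c), direct computation gives

$$Z_n:=\tfrac13\big(5X_{n,0}-2X_{n,1}-2X_{n,-1}\big)=\sum_{k\in\mathbb Z}2^{-|k|}\varepsilon_{n-k,0},\qquad \tfrac23(2Z_n-Z_{n+1})=\sum_{k\ge0}2^{-k}\varepsilon_{n-k,0}.$$

The last sum determines its binary digits almost surely. For every $n\ge0$, six values of $X$ within distance 1 of $(n,0)$ therefore determine $\varepsilon_{0,0}$, and the same argument applies. □
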